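# The Price of Task Migration in Social Contagion Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we are shown *every* optimal decision of one contagion management task. How well can we then solve another task on the same unknown diffusion model? We determine the best worst-case approximation factor for diffusion enhancement (DE) and diffusion containment (DC), with $n$ users and $k$ seeds. It is $\Theta(n/k)$ in both directions, the same order as with no data at all. The two directions separate once the network is accompanied by a disconnected, known *control group*. The factor from DC to DE falls to $\Theta(\sqrt{n/k})$, which is attained in polynomial time and cannot be improved even with the entire DC objective. The factor from DE to DC remains $\Theta(n/k)$. Finally, on every strongly connected graph with at least five users, a control group makes the migration from DC to DE exact for almost every independent cascade model.

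## 1 Introduction

**Task migration.** A network manager may hold records of past rumor-blocking campaigns and be asked to run a marketing campaign, or the reverse. Tong [1] formalized this as inverse decision-making with task migrations and proposed Social-Inverse, which reweights random realizations using query-decision pairs of the source task. The motivation is that both tasks depend on one latent model, so decisions for either should reveal something about it.

**What the source task reveals.** The analysis in [1] bounds the target risk by an empirical risk measured with the *target* loss. It also shows that good weights exist once enough realizations are drawn. Neither result says that source decisions locate those weights, and the experiments report both successful and unsuccessful migrations. We therefore remove all limits on samples and computation and ask what loss remains. We call this loss the *price of task migration*.

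**Contribution.** We determine the price up to constant factors for three levels of evidence.

| Evidence about the source task | DC to DE | DE to DC |
|---|---|---|
| All optimal decisions | $\Theta(n/k)$ | $\Theta(n/k)$ |
| The same, with a control group | $\Theta(\sqrt{n/k})$ | $\Theta(n/k)$ |
| The entire objective function | $\Theta(\sqrt{n/k})$ | $\Theta(n/k)$ |

The square-root lower bound comes from models with exactly the same containment objective but different influencers. In these models, the arcs entering a user are correlated. For independent cascades, we prove that expected cascade sizes determine almost every vector of arc probabilities, on any directed graph without a closed clique of three or four users.

**Roadmap.** Sec. 2 defines the problem, Sec. 3 states the results, and Sec. 4 discusses their limits. Proofs and related works are in the appendix.

## 2 Preliminaries

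### 2.1 Stochastic diffusion model

We use the model of [1]. The directed graph $G=(V,E)$ is known, and $n=|V|$. Each user $v$ draws a set $A_v$ of in-neighbors, and each arc draws a positive delay. All draws are independent, and their laws are unknown.

An arc $(u,v)$ is *live* if $u\in A_v$. Let $d(S,v)$ be the least total delay of a live path from $S$ to $v$, with $d(S,v)=\infty$ if there is none. In an *independent cascade* (IC) model [2], arcs are live independently with probabilities $p\in[0,1]^E$, and the delay laws are arbitrary.

### 2.2 Social contagion management tasks

**Problem 1 (DE).** Given targets $X$, choose at most $k$ seeds $Y$ to maximize
$$f^{\rm DE}(X,Y)=\sum_{v\in X}\Pr[d(Y,v)<\infty].$$

**Problem 2 (DC).** Given negative seeds $X$, choose at most $k$ positive seeds $Y\subseteq V\setminus X$ to maximize
$$f^{\rm DC}(X,Y)=n-\sum_{v\in V}\Pr[d(X,v)<\infty,\ d(X,v)\le d(Y,v)].$$
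As in [1], ties go to the negative cascade.

The *spread* of $S$ is $\sigma(S)=f^{\rm DE}(V,S)=n-f^{\rm DC}(S,\emptyset)$. The *gain* of a DC decision is
$$f^{\rm DC}(X,Y)-f^{\rm DC}(X,\emptyset)=\sum_v\Pr[d(Y,v)<d(X,v)<\infty].$$
As functions of $Y$, the gain and $f^{\rm DE}$ are weighted coverage functions. They are therefore monotone, submodular and subadditive.

### 2.3 Task migration with unlimited evidence

We distinguish three levels of evidence about the source task.

- **Decisions.** The learner sees one optimal decision for every query and every budget. Ties may be broken arbitrarily.
- **Controlled decisions.** The learner chooses a *control group*, which is a second graph with a known model. It sees the decisions for the disjoint union of $G$ and this group.
- **Objective.** The learner sees every value of the source objective.

Objectives add over disjoint unions. A lower bound for one level therefore also holds for the preceding levels.

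**Problem 3 (Price of migration).** Fix a level of evidence and a target budget $1\le k\le n$. Find the infimum of those $\rho$ for which some randomized learner returns a feasible $\hat Y$ with
$$\mathbb E\,f^{\rm target}(X,\hat Y)\ \ge\ \frac1\rho\max_{|Y|\le k}f^{\rm target}(X,Y)$$
for every graph on $n$ users, every model and every query $X\subseteq V$.

Without any evidence, $\rho=n/k$ is attainable. For DE, seed as many targets as the budget allows. For DC, do the same with users outside $X$.

## 3 The price of task migration

### 3.1 Decisions alone

**Theorem 1.**

1. With decisions as evidence, the price from DC to DE is $\Theta(n/k)$. This holds even for IC models with unit delays on an acyclic bipartite graph.
2. At all three levels of evidence, the price from DE to DC is $\Theta(n/k)$.

**Remark 1.** Each lower bound uses a single target query, so it also holds for queries drawn from a distribution. It applies to Social-Inverse with any number of samples and realizations, provided that the prior is chosen without knowledge of the true model.

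The two failures have different causes. DE does not depend on the delays. DC does depend on the strength of each influencer, but its decisions only compare responses to the *same* rumor. They need not reveal whether that rumor is strong or weak.

### 3.2 Migration with a control group

A control group supplies the missing scale. When the budget is shared between two rumors, the division of seeds compares the unknown rumor with the known one.

**Lemma 1.** For integers $m,q\ge1$, there is a control group of $O((m+q)\log 2m)$ users with the following property. For every graph, model and set $S$ with $|V\setminus S|\le m$, one can compute $\sigma(S)$ to within $m2^{-q}$ from $O(m(q+\log m))$ controlled DC decisions. The same holds if the decisions come from the greedy algorithm with a fixed tie-breaking order.

The spread counts activated users without identifying them. The next theorem measures the cost of this anonymity.

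**Theorem 2.** Consider graphs in which at most $r\le n$ users lie on directed cycles. With controlled decisions, or with the entire objective, the price from DC to DE is
$$\Theta\big(1+\sqrt{r/k}\big).$$
In particular, it is $\Theta(\sqrt{n/k})$ on general graphs. The upper bound is attained in polynomial time with a control group of $O(n\log 2n)$ users, and greedy source decisions suffice.

Let $Z$ be the set of users on directed cycles. The spread determines both $f^{\rm DE}(X\setminus Z,\cdot)$ and $f^{\rm DE}(Z,\cdot)$. The learner returns one of the following, each with probability $1/3$.

- **Direct seeding.** Any $\min(k,|X|)$ users of $X$.
- **Greedy seeding.** The result of $k$ greedy steps for $f^{\rm DE}(X\setminus Z,\cdot)$.
- **Shortlist sampling.** A uniformly random $k$-subset of a set $T$, obtained from $t=\min(n,\,k+\lceil8\sqrt{kr}\rceil)$ greedy steps for $f^{\rm DE}(Z,\cdot)$.

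### 3.3 Exact migration for independent cascades

Call a set of users a *closed clique* if any two are joined in both directions and no arc leaves the set.

**Theorem 3.** Suppose that $G$ has no closed clique of size three or four. For Lebesgue-almost every $p\in[0,1]^E$, the following hold.

1. No other $p'\in[0,1]^E$ has the same values $\sigma(S)$ for all $S$ with $|V\setminus S|\le3$.
2. Suppose that the learner knows the model to be IC. For all sufficiently large $q$, and whatever the delays, $O(n^3q)$ controlled DC decisions determine an optimal DE decision for every query and budget. The control group has $O(q)$ users.

**Remark 2.** The hypothesis holds for every strongly connected graph with $n\ge5$. Part 1 fails for particular $p$ on every bidirected cycle, and for an open set of $p$ on the bidirected triangle (Appendix A.3.2). The control group cannot be omitted, because the examples for Theorem 1(1) survive small perturbations of $p$.

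## 4 Further discussion

**Future directions.** Theorem 3 does not give the worst-case price over all IC models, and we have not determined that price. We also do not know whether closed cliques of size four need to be excluded.

**Limitations.** The lower bounds are worst-case statements and are compatible with the successful experiments in [1]. Our learners choose which source queries to inspect, whereas [1] uses passive samples. They need optimal or greedy decisions rather than arbitrary approximate ones. Theorem 3 gives no bound on the required precision $q$ or on the running time.

# Appendix

## A Proofs

All lower bounds use the following averaging argument. Suppose that a finite family of models admits the same evidence. Fix a query for which the target objective is subadditive and vanishes at $\emptyset$. Suppose that its optimum is at least $a$ in every model, while every fixed single seed has value at most $2$ on average over the family.

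The learner's output has the same law in all these models, so its average value is at most $2k$. Hence
$$\text{price}\ \ge\ a/(2k).\tag{1}$$
The price is also at least $1$, which covers parameters too small for the constructions.

### A.1 Proof of Theorem 1

The upper bounds were given in Sec. 2.3.

**Part 1.** Take a set $U$ of $\lceil n/2\rceil$ hubs and followers $v_1,\dots,v_L$, where $L=\lfloor n/2\rfloor$. Every hub has an arc of delay $1$ to every follower. Fix $1>\theta_1>\dots>\theta_L>1/2$. For each secret $h\in U$, define an IC model by
$$p_{hv_i}=\theta_i,\qquad p_{uv_i}=\theta_i/n\quad(u\ne h).$$

Consider a DC query $X$. A positive seed at a hub gains nothing: the hub cannot be reached, and it cannot reach a follower before time $1$. The gain of $Y$ is therefore
$$\sum_{v_i\in Y}\pi_i,\qquad\text{where }\ \pi_i=1-\prod_{u\in X\cap U}(1-p_{uv_i}).$$
If $X\cap U=\emptyset$, every decision is optimal. Otherwise $\pi_1>\dots>\pi_L>0$. A decision is then optimal exactly when it takes the followers outside $X$ in index order, until they or the budget run out. Thus the optimal decisions do not depend on $h$, and they are unchanged by small perturbations of $p$.

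Let the DE query consist of all followers. The seed $h$ has value at least $L/2$. A follower has value $1$, and a fixed hub has average value at most $L/|U|+L/n\le2$. By (1), the price is at least $L/(4k)$.

**Part 2.** Let $s=\lfloor(n-1)/(2k)\rfloor\ge1$. Take $k$ communities, each with $s$ hubs and $s$ followers, and with an arc from each hub to each follower. A further user $x$ has an arc of delay $2$ to every other user, including any left over. All arcs are always live. In each community, the arcs leaving one secret hub have delay $1$, and those leaving the other hubs have delay $3$.

The function $f^{\rm DE}$ does not depend on the secrets. For the DC query $\{x\}$, the empty decision has value $0$. Each seed saves itself, and a secret hub also saves its $s$ followers. The optimum is $k(s+1)$, and each fixed seed has average value at most $2$. By (1), the price is at least $(s+1)/2\ge n/(4k)$. ∎

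### A.2 Proof of Theorem 2

The upper bound uses Lemma 1, and the lower bound uses Lemma 2 below. Both lemmas are proved after the theorem.

**Upper bound.** Order the strongly connected components so that arcs go forward. For a component $C$, let $D$ be the union of the later components. No arc leaves $D$ or $D\cup C$, so
$$f^{\rm DE}(C,Y)=|C|+\sigma(Y\cup D)-\sigma(Y\cup D\cup C).$$
Both $X\setminus Z$ and $Z$ are unions of components. Apply Lemma 1 with $m=n$ and $q=\lceil\log_2(100n^3)\rceil$. We can then evaluate both functions needed in Sec. 3.2 to within $\zeta=1/(50n)$. Each greedy step misses the best marginal value by at most $2\zeta$, and $2k\zeta\le1/25$.

Assume $X\neq\emptyset$, and let $Y^*$ be optimal with value $a\ge1$. There are three cases.

*Case 1: $a\le\sqrt{kr}$.* Since also $a\le|X|$, direct seeding has value at least $a/(1+\sqrt{r/k})$.

*Case 2: $f^{\rm DE}(X\setminus Z,Y^*)\ge a/2$.* By the usual greedy analysis [3], each step reduces the gap to this value from $g$ to at most $(1-1/k)g+2\zeta$. Greedy seeding therefore has value at least $(1-1/e)a/2-1/25\ge a/4$.

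*Case 3: $a>\sqrt{kr}$ and $f^{\rm DE}(X\cap Z,Y^*)\ge a/2$.* We claim that $f^{\rm DE}(X\cap Z,T)\ge a/4$. This is clear if $T=V$.

Otherwise $t\ge8\sqrt{kr}$. Since $f^{\rm DE}(Z,\cdot)\le r$, one of the $t$ greedy steps gained at most $r/t$. At that step every marginal value was at most $r/t+2\zeta$. By submodularity, the same bound holds at $T$. Marginal values for $X\cap Z$ are no larger than those for $Z$, so
$$f^{\rm DE}(X\cap Z,T)\ \ge\ \frac a2-\frac{kr}t-\frac1{25}\ \ge\ \frac a2-\frac a8-\frac a{25}\ \ge\ \frac a4.$$
In any realization, a target reached from $T$ is reached from some member of $T$, and that member is sampled with probability $k/t$. Shortlist sampling thus has expected value at least $ka/(4t)$, where $t/k\le2+8\sqrt{r/k}$.

Each option is used with probability $1/3$, so the price is at most $24+96\sqrt{r/k}$.

**Lower bound.** Let $s=\lfloor\sqrt{r/(3k)}\rfloor\ge2$ and $\varepsilon=1/(2s-1)$. For $J\subseteq[s]$, let $\beta_J$ be the law of a random subset of $J$ containing each element independently with probability $1/s$. Let $e$ be the point mass at $\emptyset$. For $j\in[s]$, put
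$$\nu_j=\tfrac32\beta_{[s]\setminus\{j\}}-\tfrac12e.$$
This is a probability measure, because $(1-1/s)^{s-1}>1/3$.

A *community* consists of hubs $h_1,\dots,h_s$ and $s^2$ pairs $(x,z)$. The members of a pair are joined in both directions with delay $1$. Hub $h_i$ has an arc of delay $2i$ to both members of every pair. Given a secret $j$, the sets are drawn as follows.

- With probability $\varepsilon$, $A_x=\{z,h_j\}$. Otherwise $A_x=\emptyset$.
- With probability $1/2$, $A_z=\{x\}\cup\{h_i:i\in B\}$, where $B\sim\nu_j$. Otherwise $A_z=\emptyset$.

**Lemma 2.** The function $f^{\rm DC}$ of a community does not depend on $j$.

Take $k$ disjoint communities with separate secrets. They contain $k(2s^2+s)\le r$ users, and we add isolated users to reach $n$. By Lemma 2, all $s^k$ models have the same DC objective.

Let the DE query consist of all the users $x$. A secret hub has value $\varepsilon s^2\in[s/2,s]$, so the optimum is at least $ks/2$. Any other hub reaches $x$ only through $z$, and has value
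$$s^2\cdot\varepsilon\cdot\frac12\cdot\frac3{2s}\le\frac34.$$
A fixed hub therefore has average value less than $2$. A member of a pair has value at most $1$. By (1), the price is at least $s/4$. ∎

#### A.2.1 Proof of Lemma 1

Put $\eta=2^{-q}$, and let $h$ be the least integer with $2^h\ge2m$. The control group has disjoint blocks $i=0,\dots,h$, and all its delays equal $1$.

Block $i$ contains $N_i=2^{h-i}$ stars of $2^i$ users each, with always-live arcs from the center to the leaves. It also contains $q+i$ *switches*, numbered $j=0,\dots,q+i-1$, with arcs to all its centers. Each center selects at most one switch, choosing switch $j$ with probability $2^{j-q-i}$. The total size is $O((m+q)\log2m)$.

Let $\tau\in(0,m]$ be a multiple of $\eta$, and let $i\ge0$ be least with $\tau<2^i$. Let $S_\tau$ consist of the switches of block $i$ given by the binary digits of $\tau/\eta$. With these as negative seeds, each center of the block is reached with probability $\tau/2^i$.

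A positive seed at such a center gains $\tau$, and no star can contribute more than $\tau$. A seed at a switch gains nothing, by the tie rule. Thus the best gain from $\ell\le N_i$ seeds in the control group is exactly $\ell\tau$. Moreover, $N_i\ge\min(m,m/\tau)$.

Let $\gamma_b$ be the best gain against $S$ from at most $b$ seeds in $V$. Then $\gamma_0=0$, and $\gamma_b=\sigma(S)-|S|\le m$ for $b\ge m$. Define
$$\Psi(\tau)=\max_{b\ge0}(\gamma_b-\tau b).$$
We have $\Psi(0)=\sigma(S)-|S|$ and $\Psi(m)=0$. For $\tau>0$, every maximizer satisfies $b\le\min(m,m/\tau)$.

Inspect the decision for the query $S\cup S_\tau$ with budget $N_i$, and let $b(\tau)$ be the number of its seeds in $V$. The optimal gain is $\Psi(\tau)+\tau N_i$. A decision with $b$ seeds in $V$ gains at most $\gamma_b+\tau(N_i-b)$. Hence $b(\tau)$ attains the maximum defining $\Psi(\tau)$.

Set $b(0)=m$, which is a maximizer at $0$. Comparing the maximizers at consecutive grid points gives
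$$\eta\,b(j\eta)\ \le\ \Psi((j-1)\eta)-\Psi(j\eta)\ \le\ \eta\,b((j-1)\eta).$$
Summing over $j$ yields
$$0\ \le\ \sigma(S)-|S|-\eta\sum_{j=1}^{m/\eta}b(j\eta)\ \le\ \eta m.$$
The sequence $b(j\eta)$ is nonincreasing with values in $\{0,\dots,m\}$. Its sum can therefore be found with $m$ binary searches.

For greedy decisions, let $\gamma_b$ instead be the gain of the first $b$ greedy choices in $V$ alone, extended constantly once $V\setminus S$ is exhausted. Its increments are nonincreasing, and at most $\min(m,m/\tau)\le N_i$ of them exceed $\tau$. While budget remains, the best marginal gain in the control group is exactly $\tau$. Greedy on the union therefore takes every increment above $\tau$ and none below $\tau$. Again $b(\tau)$ maximizes $\gamma_b-\tau b$, and the rest is unchanged. ∎

#### A.2.2 Proof of Lemma 2

Fix disjoint seed sets $X$ and $Y$. Hubs have no in-neighbors, so it suffices to compute the expected number of negative users in one pair $(x,z)$.

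If both members are seeds, this number is fixed. If exactly one is a seed, the other adopts its cascade at time $1$ whenever its own set is nonempty, before any hub can act. This has probability $\varepsilon$ or $1/2$, independently of $j$.

Suppose that neither is a seed. For $B\subseteq[s]$, let $\chi(B)=1$ if the lowest-indexed seeded hub in $B$ exists and belongs to $X$, and let $\chi(B)=0$ otherwise. The number of negative users in the pair is:

- $0$ if $A_x$ and $A_z$ are both empty;
- $\chi(\{j\})$ if only $A_x$ is nonempty;
- $\chi(B)$, with $B\sim\nu_j$, if only $A_z$ is nonempty;
- $2\chi(\{j\}\cup B)$ if both are nonempty.

The last case holds because each hub $h_i$ with $i\in\{j\}\cup B$ is then at distance $2i$ or $2i+1$ from both members.

Write $\mu_j$ for the point mass at $\{j\}$. Write $*$ for the law of a union of independent sets, extended bilinearly. The expected number is the integral of $\chi$ against
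$$\Lambda_j=\frac\varepsilon2\mu_j+\frac{1-\varepsilon}2\nu_j+\varepsilon\,\mu_j*\nu_j.$$
Since $2\varepsilon/(1+\varepsilon)=1/s$, we have
$$\begin{aligned}
\Lambda_j+\frac{1-\varepsilon}4e
&=\Big(\varepsilon\mu_j+\frac{1-\varepsilon}2e\Big)*\Big(\nu_j+\frac12e\Big)\\
&=\frac{1+\varepsilon}2\beta_{\{j\}}*\frac32\beta_{[s]\setminus\{j\}}
=\frac{3(1+\varepsilon)}4\beta_{[s]}.
\end{aligned}$$
This does not depend on $j$. ∎

### A.3 Proof of Theorem 3

Call $p$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $p$ is generic. Put $p_{uv}=0$ for $(u,v)\notin E$.

**Local invariants.** Let $R_w=\{u:d(\{u\},w)<\infty\}$ be the reverse reachable set of $w$ [4], and put $W(R)=\sum_w\Pr[R_w=R]$. Then
$$n-\sigma(V\setminus T)=\sum_{R\subseteq T}W(R).$$
By Möbius inversion, the given spreads determine $W(R)$ for $|R|\le3$.

For $w\in R$, the event $R_w=R$ says that no live arc enters $R$ and that all of $R$ reaches $w$ within $R$. Hence the spreads determine the rational functions
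$$F_v=W(\{v\})=\prod_u(1-p_{uv}),\qquad
I_R=\frac{W(R)}{\prod_{v\in R}F_v}=\frac{\varrho(R)}{\prod_{u,v\in R}(1-p_{uv})}\quad(|R|=2,3).$$
Here $\varrho(R)$ is the expected number of users in $R$ that all of $R$ reaches within $R$. We call these functions the *invariants*. Note that $I_R$ involves only arcs inside $R$. In particular,
$$I_{uv}=\phi_{uv}+\phi_{vu},\qquad\text{where }\ \phi_{uv}=\frac{p_{uv}}{(1-p_{uv})(1-p_{vu})}.\tag{2}$$

Let $\Gamma$ be the undirected graph of pairs joined in both directions. Call an edge of $\Gamma$ a *diagonal* if its component is $K_4$ minus an edge and it joins the two vertices of degree three.

**Lemma 3.** Let $G$ be as in Theorem 3, let $p$ be generic, and let $\dot p\in\mathbb R^E$ be a tangent vector at $p$.

1. If every invariant has derivative zero along $\dot p$, then $\dot p=0$.
2. Let $st$ be an edge of $\Gamma$ that is not a diagonal. Suppose that every invariant has derivative zero along $\dot p$, except possibly $F_s$, $F_t$ and the $I_R$ with $s,t\in R$. Then $\dot p$ vanishes outside the arcs $(s,t)$ and $(t,s)$.

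We also use two standard facts in characteristic zero [5]. Rational functions with linearly independent differentials are algebraically independent. A derivation of a field extends uniquely to any algebraic extension.

**Part 1.** Let $p$ be generic, and let $p'$ have the same spreads. Since $F_v(p')=F_v(p)>0$, all coordinates of $p'$ are below $1$, and all invariants agree at $p$ and $p'$.

By Lemma 3(1), the values of the invariants generate a field of transcendence degree $|E|$. This field lies in both $\mathbb Q(p)$ and $\mathbb Q(p')$. Hence $p'$ is generic too, and it is algebraic over $\mathbb Q(p)$.

For an arc whose reverse is absent, (2) gives $p'_{uv}=p_{uv}$.

Now let $st$ be an edge of $\Gamma$ that is not a diagonal. Put $y=1/(1-p_{st})$ and $z=1/(1-p_{ts})$, and define $y',z'$ likewise from $p'$. Use $y$, $z$ and the remaining coordinates of $p$ as generators of $\mathbb Q(p)$. Extend the partial derivatives $\partial_y,\partial_z$ to $\mathbb Q(p,p')$, and let $\partial$ be either one.

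If an invariant $J$ involves neither $p_{st}$ nor $p_{ts}$, then $\partial(J(p'))=\partial(J(p))=0$. By the chain rule, Lemma 3(2) applies at the generic point $p'$ to the vector $(\partial p'_e)_{e\in E}$. Thus $\partial p'_e=0$ for every arc $e\notin\{(s,t),(t,s)\}$.

The equality $F_t(p')=F_t(p)$ gives
$$c:=\frac{y'}y=\prod_{u\ne s}\frac{1-p'_{ut}}{1-p_{ut}},$$
so both derivations annihilate $c$. Using $F_s$, they also annihilate $c^*:=z'/z$. By (2), $I_{st}=2yz-y-z$, and so
$$2(cc^*-1)yz-(c-1)y-(c^*-1)z=0.$$
Applying $\partial_y$ gives $2(cc^*-1)z=c-1$. Applying $\partial_z$ to this gives $cc^*=1$. Therefore $c=c^*=1$, and $p'$ agrees with $p$ on both arcs.

Finally, let $st$ be a diagonal. All other arcs entering $s$ or $t$ have now been identified, so $F_s$ and $F_t$ identify the remaining two. Thus $p'=p$.

**Part 2.** Apply Lemma 1 with $m=3$ to estimate the $O(n^3)$ spreads in Part 1. Let the learner choose any $\hat p\in[0,1]^E$ matching all estimates to within $3\cdot2^{-q}$. The true $p$ is one such choice. By compactness and Part 1, all such choices converge to $p$ as $q\to\infty$.

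There are finitely many strict inequalities $f^{\rm DE}(X,Y)>f^{\rm DE}(X,Y')$ at $p$, and all persist in a neighborhood of $p$. For large $q$, every decision that is optimal for $\hat p$ is therefore optimal for $p$. ∎

#### A.3.1 Proof of Lemma 3

Let $\delta_{uv}$ be the derivative of $\phi_{uv}$ along $\dot p$. The change of variables $p\mapsto\phi$ acts separately on each pair of users and has identity Jacobian at $0$. Its Jacobian is thus invertible at generic points, and $\dot p$ vanishes on a pair exactly when $\delta$ does.

Call an invariant *available* if its derivative is assumed to vanish. In Part 2, the pair $st$ occurs in no available invariant, so we ignore it. By (2), $\delta_{uv}=-\delta_{vu}$, and $\delta_{uv}=0$ unless $uv\in\Gamma$. This leaves one unknown per edge of $\Gamma$. The available $F_v$ and $I_{abc}$ give linear equations in these unknowns, with coefficients in $\mathbb Q(p)$.

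**A limiting system.** To lowest order, $\varrho(\{a,b,c\})$ is the total weight of the spanning trees oriented toward a root. A two-edge path is so oriented unless both arcs leave its center. Near $\phi=0$ we therefore have the analytic expansions
$$F_v=1-\sum_u\phi_{uv}+O(\|\phi\|^2),\qquad
I_{abc}=\sum_{\rm cyc}\big(I_{ab}I_{ac}-\phi_{ab}\phi_{ac}\big)+O(\|\phi\|^3).$$
Evaluate the coefficients at $\phi=\lambda\xi$, where $\xi\in\mathbb R^E$. Divide the triple equations by $\lambda$ and let $\lambda\to0$. Up to sign, the equations become
$$\sum_u\delta_{uv}=0,\tag{$N_v$}$$
$$\sum_{\rm cyc}\big(\xi_{ab}\,\delta_{ac}+\xi_{ac}\,\delta_{ab}\big)=0.\tag{$T_{abc}$}$$

Suppose that a submatrix of this system has full column rank for some $\xi$. Then a corresponding minor of the original system is a nonzero rational function, so that submatrix has full column rank at every generic $p$. We may choose $\xi$ afresh for each submatrix. Entries of $\xi$ not mentioned below are zero.

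**Rule A.** *If $I_{abc}$ is available, $(a,c)\in E$ and $\delta_{ac}=\delta_{bc}=0$, then $\delta_{ab}=0$.*

Indeed, with $\xi_{ac}=1$, equation $(T_{abc})$ reads $\delta_{ab}=0$.

**Rule B.** *Let $K$ be connected in $\Gamma$, and disjoint from $\{s,t\}$ in Part 2. Suppose that some $u\in K$ has $\delta\ne0$ on at most one of its edges leaving $K$. Then $\delta=0$ on every edge meeting $K$.*

To prove this, take a breadth-first tree of $\Gamma[K]$ rooted at $u$, with parent map $\pi$. Set $\xi_{a\pi(a)}=w_a$ for distinct positive numbers $w_a$. Let $a\in K\setminus\{u\}$, and let $b\ne\pi(a)$ be a neighbor of $a$ in $\Gamma$.

No edge of $\Gamma[K]$ skips a level of the tree. Hence $b$ is not the grandparent of $a$, and if $b$ is a child of $a$, then $\delta_{b\pi(a)}=0$. The equation for $\{a,\pi(a),b\}$ thus reads $(w_a-w_b)\delta_{ab}=0$ if $b$ is a sibling of $a$, and $w_a\delta_{ab}=0$ otherwise.

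So $\delta_{ab}=0$, and $(N_a)$ then gives $\delta_{a\pi(a)}=0$. At most one unknown remains, and $(N_u)$ forces it to vanish. All equations used are available and involve only edges meeting $K$. This proves Rule B.

Applying Rule B to each component of $\Gamma$ proves Part 1. In Part 2, it handles every component except the component $C$ containing $st$. Put $C'=C\setminus\{s,t\}$, and assume that $C'$ is nonempty.

*Case 1: some $u\in C'$ has $\delta_{us}=0$ or $\delta_{ut}=0$.* Rule B applies to the component $K$ of $\Gamma[C']$ containing $u$. Some $w\in K$ is adjacent in $\Gamma$ to $s$ or $t$, say to $s$. For every $a\in C'\setminus K$, we have $\delta_{sw}=\delta_{aw}=0$, so Rule A gives $\delta_{sa}=0$. Rule B now applies to the other components of $\Gamma[C']$.

Outside Case 1, every member of $C'$ is adjacent in $\Gamma$ to both $s$ and $t$. We assume this in the remaining cases.

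*Case 2: $|C'|\ge3$.* For $a\in C'$, set $\xi_{sa}=1$ and $\xi_{at}=w_a$, with the $w_a$ distinct. The equations $(T_{sab})$ read $\delta_{sa}+\delta_{sb}=0$ for all distinct $a,b\in C'$. Since $|C'|\ge3$, every $\delta_{sa}$ vanishes. The equations $(T_{tab})$ read $(w_a-w_b)\delta_{ab}=0$. Finally, $(N_a)$ gives $\delta_{ta}=0$.

*Case 3: $|C'|\le2$.* Since $st$ is not a diagonal, $C$ is a clique of size three or four. By hypothesis, some arc $(a,c)$ has $a\in C$ and $c\notin C$. The user $c$ has no neighbor in $C$ in the graph $\Gamma$. Rule A therefore gives $\delta_{ab}=0$ for every $b\in C\setminus\{a\}$ with $\{a,b\}\ne\{s,t\}$. One of these edges joins $C'$ to $\{s,t\}$, so Case 1 applies. ∎

#### A.3.2 The exceptions in Remark 2

On a bidirected cycle, give the clockwise arcs probability $a$ and the others probability $b$, with $a\ne b$ in $(0,1)$. Then $W(R)=0$ unless $R$ is an interval or the whole cycle. Each such $R$ is preserved by a reflection, which exchanges $a$ and $b$. Exchanging $a$ and $b$ therefore preserves $W$, and hence $\sigma$.

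On the triangle, $\sum_RW(R)=3$, so the six invariants $F_v$ and $I_{uv}$ determine $\sigma$. In the coordinates $\alpha_{uv}=\log\frac{1+p_{uv}}{1-p_{uv}}$, we have
$$\log(1+2I_{uv})=\alpha_{uv}+\alpha_{vu},\qquad
\frac{\partial\log F_v}{\partial\alpha_{uv}}=-\frac{1+p_{uv}}2.$$
A tangent vector annihilating all six invariants thus satisfies $(1+a)\dot\alpha_{v-1,v}=(1+b)\dot\alpha_{v,v+1}$ for every $v$. Going around the triangle shows that it is zero.

The invariants therefore define a local diffeomorphism at both models, and the two models have the same image. By the inverse function theorem, every model near the first shares its spread with a model near the second. ∎

## B Related works

**Learning from query-decision pairs.** StratLearner [6] learns containment decisions from pairs of the same task. Task migration was introduced in [1] and extended to shortest paths and Steiner trees in [7]. These works give realizability results and experiments, but no bounds on what source decisions determine about the target. Ugurlu [8] computes the worst-case loss from reusing a single-node maximizer of one network criticality objective under another. Our learner may instead combine the decisions for all queries in any way.

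**Decisions versus values.** The price of migration is modeled on distortion in voting [9]. Mixing an informed rule with an uninformed one to reach a square-root guarantee also appears in that literature [10]. Blumrosen and Nisan [11] simulate value queries by demand queries with item prices. Lemma 1 is in the same spirit, and its summation is the envelope formula [12]. What it adds is a way to impose a uniform price through ordinary budgeted DC queries, without altering the unknown network.

**Identifying diffusion models.** Influence functions and arc probabilities can be learned when one observes which users are activated [13, 14]. Feng and Chen [15] study the identifiability of IC models with hidden nodes. Theorem 3 uses only expected totals, so the direction of influence along a reciprocal link is never observed directly. We are not aware of an earlier generic identifiability result of this kind for general directed graphs.
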